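# Small polyhedral Lyapunov functions do not make stability easy to decide

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the stability of a hybrid linear system can be established efficiently when the system has a polyhedral Lyapunov function with few pieces. We first show that it is NP-hard to tell switched linear systems on $\mathbb R^d$ that have a $2d$-piece Lyapunov function from those that are unstable, even with two modes. We then prove the same for hybrid linear systems of dimension 14, with polynomially many pieces. In both results the stability margin is exponentially small. When the margin is inverse polynomial, the problem for switched systems cannot be NP-hard unless NP = coNP, but we prove that it is as hard as Learning With Errors. The remaining regime, with fixed dimension and inverse-polynomial margin, is tractable. Our lower bounds apply to every sound method of stability analysis, whatever certificates it uses.

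## I. Introduction

Computational Lyapunov analysis rests on the hope that a system with a simple Lyapunov function is easy to prove stable. For switched linear systems with a quadratic Lyapunov function, semidefinite programming fulfills this hope. This paper examines the question for polyhedral functions, that is, maxima of finitely many linear pieces.

Berger and Sankaranarayanan [1] studied the complexity of finding such a function with a prescribed number $m$ of pieces. They gave an NP-hardness reduction, and a counterexample-guided algorithm of complexity $m^{O(m^2d^2\log(1/\epsilon))}$, where $d$ is the dimension and $\epsilon$ measures robustness. Hardness for a prescribed $m$ leaves the main question open, because a user who wants to prove stability need not respect the budget. An algorithm could return $m^{10}$ pieces, a sum of squares or a neural network. Could such an algorithm be efficient on all systems that have an $m$-piece Lyapunov function?

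We show that it cannot: these systems are hard to distinguish from *unstable* ones. The table says whether the distinction can be made in time polynomial in the size of the system, in $m$, and in the indicated function of the margin $\epsilon$.

| | $\log(1/\epsilon)$ | $1/\epsilon$ |
|---|---|---|
| $d$ arbitrary | no, unless P = NP | no, if Learning With Errors (LWE) is hard |
| $d$ fixed | no for $d=14$, unless P = NP | yes |

The first row holds already for arbitrary switching between two Metzler matrices, with $m=2d$. The three negative entries are our contribution. The positive entry is essentially known (see [2]), and we include a short proof.

*Comparison with the literature.* Stability of switched linear systems is NP-hard to decide [3], [4], and uniform stability is undecidable [5], [6]. In those reductions, a solution of the encoded problem destabilizes the system, and the stable instances come with no short certificate. Lyapunov functions may also need arbitrarily many pieces [7]. These results do not address systems that do have a small Lyapunov function. In our NP-hardness reductions the roles are reversed: a satisfying assignment yields the Lyapunov function. Hardness results for an exact size, such as [1] or the recent result on positive realizations [8], do not exclude certificates that are larger or of another type. Our question is the analogue of weak automatability in proof complexity [9], where cryptographic lower bounds go back to [10].

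We borrow several ideas.

- Programs that enumerate assignments were used to prove hardness of Boolean invariant inference [11], [12]. Lexicographic intervals of the cube have short linear descriptions [13]. Rank-one reset matrices appear in [5].
- Shevchenko, Liu and Liu [6] simulate discrete time with two copies of the state. Lemma 6 uses a similar device.
- Monniaux [14] tests that a point lies on a parabola by rewinding a working copy along it. His invariants grow with the length of the run. Section III-C also rewinds a working copy, but must handle exponentially long runs, from all initial states, with polynomially many pieces.
- Del Pia [15] derives from LWE hard integer programs that have short rounding refutations. Section III-D uses a related encoding, with a variable-by-variable argument for squares of integer forms in the spirit of [16].

*Organization.* Section II states the problem and the results. Section III presents the reductions. The longer proofs are in the Appendix.

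*Notation.* We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ is the maximum norm. Inequalities between vectors are entrywise. All input data are rational.

## II. Preliminaries and Problem Description

### A. Hybrid linear systems

We use the model of [1]. A hybrid linear system $\mathcal F$ has finitely many modes $q$, each with a closed polyhedral cone $\mathcal H_q\subseteq\mathbb R^d$ and a matrix $A_q$. The cones may overlap and may have empty interior. Put $\mathcal F(x)=\{A_qx: x\in\mathcal H_q\}$. A trajectory is an absolutely continuous $\xi:\mathbb R_{\ge0}\to\mathbb R^d$ with $\xi'\in\mathcal F(\xi)$ almost everywhere. The bit size of the system is denoted by $|\mathcal F|$.

We call $\mathcal F$ *unstable* if it has an unbounded trajectory. It is *switched* if every $\mathcal H_q$ is $\mathbb R^d$, and *positive* if every $A_q$ has nonnegative off-diagonal entries.

### B. Polyhedral Lyapunov functions

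Let $0<\epsilon<1$. A function $V(x)=\max_{i\in[m]}c_i^\top x$ is a *Lyapunov function with margin $\epsilon$* if, for all $x\in\mathbb R^d$,

$$\epsilon\|x\|\le V(x)\le\|x\|,\qquad V(x+v)\le(1-\epsilon)V(x)\ \text{ for all }v\in\mathcal F(x).\tag{1}$$

By convexity, $V(x+hv)\le(1-\epsilon h)V(x)$ for $h\in[0,1]$. Hence $V$ decays at rate at least $\epsilon$ along trajectories.

The conditions of [1] require, at each $x\ne0$, that $V(x)>0$ and that $c_i^\top v<0$ for all active pieces and all $v\in\mathcal F(x)$. They follow from (1). Conversely, by compactness, they imply (1) for some $\epsilon$ once $V$ and time are rescaled. The next lemma shows that margin $\epsilon$ implies $\epsilon^2/(4\sqrt d)$-robustness in the sense of [1], so our lower bounds apply to that notion as well.

**Lemma 1.** Let $V$ satisfy (1), and obtain $\tilde V$ by moving each piece by at most $\epsilon^2/4$ in the $\ell_1$-norm. Then $\tilde V(x)\ge\frac\epsilon2\|x\|$, and $\tilde V(x+v)\le(1-\frac\epsilon2)\tilde V(x)$ for $v\in\mathcal F(x)$.

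*Proof.* We have $|\tilde V-V|\le\frac\epsilon4V$ and $(1+\frac\epsilon4)(1-\epsilon)\le(1-\frac\epsilon2)(1-\frac\epsilon4)$. ∎

### C. Problem and results

The promise problem **Lyap-or-Unstable** takes as input $\mathcal F$, an integer $m$ in unary, and $\epsilon$.

- It is a *yes-instance* if $\mathcal F$ has a Lyapunov function with margin $\epsilon$ and at most $m$ pieces.
- It is a *no-instance* if $\mathcal F$ is unstable.

On other inputs any answer is allowed. NP-hardness refers to polynomial-time many-one reductions that respect this promise.

One of our results uses a standard cryptographic assumption. Let $q$ be the least prime with $q\ge n^3$, and let $L=(n+2)\lceil\log_2q\rceil$. Draw $A\in\mathbb Z_q^{n\times L}$ and $s\in\mathbb Z_q^n$ uniformly. Draw the entries of $\eta\in\mathbb Z^L$ independently by rounding centered normal variables of variance $n$.

**LWE assumption.** No randomized polynomial-time algorithm distinguishes $(A,\,A^\top s+\eta\bmod q)$ from a uniformly random pair $(A,b)$ with success probability tending to 1.

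By Regev's reduction [17, Theorem 1.1 and Section 4], such an algorithm would give a polynomial-time quantum algorithm that approximates the length of a shortest vector within $\tilde O(n^{3.5})$ in every $n$-dimensional lattice.

**Theorem 2.**

(a) With $\epsilon$ in binary, Lyap-or-Unstable is NP-hard for positive switched systems with two modes and $m=2d$.

(b) With $\epsilon$ in binary, it is NP-hard for hybrid linear systems with $d=14$.

(c) Under the LWE assumption, no randomized algorithm solves it in time polynomial in $|\mathcal F|$ and $1/\epsilon$, even for positive switched systems with two modes and $m=2d$.

*Proof.* See Section III-E. ∎

Call an algorithm a *stability test* if it never accepts an unstable system. Any procedure that searches for a stability certificate and verifies it is a stability test.

**Corollary 3.** Unless P = NP, no stability test accepts all yes-instances of (a), or all those of (b), in time polynomial in $|\mathcal F|$, $m$ and $\log(1/\epsilon)$. Under the LWE assumption, none accepts all yes-instances of (c) in time polynomial in $|\mathcal F|$ and $1/\epsilon$. The same bounds hold for computing a polyhedral Lyapunov function with any number of pieces.

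*Proof.* A test stopped at its time bound would solve Lyap-or-Unstable. Polyhedral candidates can be verified by linear programming [1, Section III-B]. ∎

The next proposition marks the limits of Theorem 2.

**Proposition 4.** (i) For fixed $d$, Lyap-or-Unstable is solvable in time polynomial in $|\mathcal F|$ and $1/\epsilon$. (ii) For switched systems with $1/\epsilon$ in unary, it is not NP-hard unless NP = coNP.

*Proof.* See Appendix A. ∎

*Remark 1.* Positivity on all of $\mathbb R^d\setminus\{0\}$ forces $m\ge d+1$. (The reduction for $m=2$ in [1] imposes positivity only on the domains.) For hybrid systems, hardness persists at this minimum.

To see this, take an instance of (a), add coordinates $w\in\mathbb R^m$ with $w'=0$, and restrict both modes to $w=0$. In a yes-instance, the $d+m$ forms $c_i^\top x+w_i$ and $\epsilon x_j$ are a basis. Add a small negative multiple of their sum. The maximum of these $d+m+1$ forms is positive definite and equals $V$ on $w=0$, so it satisfies the conditions of [1]. No-instances remain unstable.

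## III. Reductions

Each reduction first builds a discrete-time system. We begin with the passage to continuous time, then give the three constructions, and finally combine them.

### A. From discrete to continuous time

A *discrete system* on $\mathbb R^r$ has finitely many transitions $(G_e,M_e)$. Transition $e$ allows the step $z\to M_ez$ when $z$ lies in the polyhedral cone $G_e$, called its guard. The system is *unguarded* if every $G_e$ is $\mathbb R^r$.

A *loop* of length $N$ and gain $\lambda$ is a run $z_0\to\cdots\to z_N=\lambda z_0$ with $z_0\neq0$. A *$(\kappa,\delta)$-gauge* is a polyhedral function $U$ such that

$$\|z\|\le U(z)\le\kappa\|z\|\ \text{ for all }z,\qquad U(M_ez)\le(1+\delta)U(z)\ \text{ for all }e\text{ and }z\in G_e.$$

**Lemma 5.** Consider an unguarded system with $K$ nonnegative matrices, integers $N,p\ge1$, and $\omega\in(0,1]$. Put

$$J=8K^2\lceil\log_2(24N/\omega)\rceil,\qquad\delta=\frac{\omega}{64JN}.$$

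In time polynomial in $p$ and the bit size of the data, one can construct a positive switched system $\mathcal F$ with two modes, of some dimension $d$, such that:

1. if there is a $(3,\delta)$-gauge with at most $p$ pieces, then $\mathcal F$ has a Lyapunov function with at most $2d$ pieces and margin $\min\{\delta,\frac1{2d}\}$;
2. if there is a loop of length $N$ and gain at least $1+\omega$ with $z_0\ge0$, then $\mathcal F$ is unstable.

**Lemma 6.** Consider a discrete system on $\mathbb R^r$ whose first coordinate is called $t$, and integers $N,\kappa\ge1$. Put $\delta=(32N(2\kappa+r))^{-2}$. In polynomial time, one can construct a hybrid linear system $\mathcal F$ on $\mathbb R^{2r}$ such that:

1. if there is a $(\kappa,0)$-gauge with $p$ pieces, then $\mathcal F$ has a Lyapunov function with $2p$ pieces and margin $\delta$;
2. if there is a loop of length at most $N$ and gain 2 whose states satisfy $t\ge1$ and $\|z\|\le\kappa$, then $\mathcal F$ is unstable.

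*Proofs.* See Appendix B. ∎

### B. A counter that stops at a satisfying assignment

Let $\varphi$ be a CNF formula in $n$ variables, with distinct clauses of at most three literals. By adding new variables and negative unit clauses, we may assume that $n$ is large and that $1^n$ does not satisfy $\varphi$. Order the assignments $w\in\{0,1\}^n$ as binary numbers, with $w_1$ most significant. Let $w^+$ be the successor of $w$.

For $k\in[n]$ and a clause $\Gamma$, let

$$S_{(k,\Gamma)}=\{w: w_k=0,\ w_{k+1}=\cdots=w_n=1,\ w\text{ falsifies }\Gamma\}.$$

We call $e=(k,\Gamma)$ a *move* if $S_e\neq\emptyset$. There are $O(n^4)$ moves. Each $S_e$ is a product $\prod_iS_e^i$ of subsets of $\{0,1\}$. On $S_e$, the successor is obtained by flipping bits $k,\ldots,n$.

If $\varphi$ is unsatisfiable, every $w\neq1^n$ lies in some $S_e$, so the moves count from $0^n$ to $1^n$. If $a$ satisfies $\varphi$, no move applies to $a$. In that case we define

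$$Z=\{j:a_j=0\},\qquad P_j=\{w: w_i=a_i\text{ for }i<j,\ w_j=1\}\quad(j\in Z).$$

The subcubes $P_j$ partition $\{w:w>a\}$. In particular, one of them contains $1^n$ and none contains $0^n$.

**Lemma 7.** Let $e=(k,\Gamma)$, $j\in Z$, $w\in S_e$ and $w^+\in P_j$. Then either $k>j$ and $w\in P_j$, or $k=j$ and $w=a_1\cdots a_{j-1}01\cdots1$. In the second case, $w\in P_l$ for some $l>j$.

*Proof.* If $k<j$, bit $j$ of $w^+$ is 0, which is impossible. If $k>j$, the first $j$ bits do not change. If $k=j$, then $w$ has the stated form. Since $a\notin S_e$, we have $w\ne a$, so $a$ has a zero after position $j$. Let $l$ be the first such position. ∎

**Example 1.** The formula $\neg w_1\wedge w_2\wedge\neg w_3$ has the solution $a=010$. Here $P_3=\{011\}$, and $P_1$ consists of the four assignments that start with 1. The counter enters $P_1$ only from $P_3$. It could enter $P_3$ only from $a$, where it is stuck.

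We now make the counter linear. The coordinates are $t$ and $x_{i,b}$, for $i\in[n]$ and $b\in\{0,1\}$. An assignment $w$ is represented by the vector $z(w)$ with $t=1$, $x_{i,w_i}=1$, and all other entries 0. For $B\subseteq\{0,1\}$, let $x_i(B)=\sum_{b\in B}x_{i,b}$. For a tuple $P=(P^1,\ldots,P^n)$ of subsets of $\{0,1\}$, and in particular for a subcube, let

$$h_P=(n-1)t-\sum_{i=1}^nx_i(P^i).$$

At $z(w)$, this form equals $\#\{i:w_i\notin P^i\}-1$.

The matrix $M_e$ of a move $e=(k,\Gamma)$ keeps $t$, erases every $x_{i,b}$ with $b\notin S_e^i$, and then swaps $x_{i,0}$ and $x_{i,1}$ for $i\ge k$. We add the reset

$$M_0z=\big(t-\omega h_{\{1^n\}}(z)\big)\,z(0^n),\qquad\omega=4^{-n}.$$

All these matrices are nonnegative, and there are no guards.

**Proposition 8.** If $\varphi$ is unsatisfiable, this system has a loop of length $2^n$ and gain $1+\omega$ from $z(0^n)$. If $\varphi$ is satisfiable, it has a $(3,2n^2\omega^2)$-gauge with at most $18n$ pieces.

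*Proof.* See Appendix C. ∎

The gain is of first order in $\omega$, whereas the defect of the gauge is of second order. This leaves room for a damping that removes the defect and preserves the exponentially long loop.

### C. The counter in fixed dimension

Let $s_i=10^{n-i}$, and encode $w$ by the *code* $\langle w\rangle=\sum_iw_is_i$. A move $e=(k,\Gamma)$ adds $\Delta_e=s_k-\sum_{i>k}s_i\in(0,s_k]$ to the code. Let

$$I_{e,i}=\operatorname{conv}\Big\{\sum_{l>i}w_ls_l:w\in S_e\Big\}\subseteq[0,s_i/9].$$

The state is $(t,x,X,y,Y,c,C)\in\mathbb R^7$. Here $x$ is the counter, $y$ is a working copy and $c$ is a control location. Each capital letter stands for the square of the corresponding small one.

Accordingly, we read a polynomial $p_1(x)+p_2(y)+p_3(c)$ of degree at most 2 as a linear form on $\mathbb R^7$, by replacing $1,x^2,y^2,c^2$ with $t,X,Y,C$. The substitutions $x\leftarrow x+\Delta$, $y\leftarrow y-\Delta$, $y\leftarrow x$ and $c\leftarrow c_0$ then correspond to linear maps. For instance, the first maps $(x,X)$ to $(x+\Delta t,\,X+2\Delta x+\Delta^2t)$.

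For $I=[\alpha,\beta]$, the triangle

$$\mathcal T(I)=\operatorname{conv}\big\{(\alpha,\alpha^2),\ (\tfrac{\alpha+\beta}2,\alpha\beta),\ (\beta,\beta^2)\big\}$$

contains $(y,y^2)$ for all $y\in I$.

Let $R=13n$. The locations are a *hub* and the triples $(e,\pi,i)$, where $e$ is a move, $0\le\pi\le R+1$ and $0\le i\le n$. We number them consecutively, giving the hub the number 0. The transitions are as follows.

| Source → target | Interval $I$ | Substitution |
|---|---|---|
| hub → $(e,0,0)$ | $\{0\}$ | $y\leftarrow x$ |
| $(e,\pi,i-1)\to(e,\pi,i)$, for each $b\in S_e^i$ | $bs_i+I_{e,i}$ | $y\leftarrow y-bs_i$ |
| $(e,\pi,n)\to(e,\pi+1,0)$, for $\pi\le R$ | $\{0\}$ | $y\leftarrow x$ |
| $(e,R+1,n)$ → hub | $\{0\}$ | $x\leftarrow x+\Delta_e$ |

Each transition also sets $c$ to its target. If its source is $c_0$, its guard is the cone over the polytope

$$t=1,\qquad(x,X)\in\mathcal T([0,10^n]),\qquad(y,Y)\in\mathcal T(I),\qquad(c,C)=(c_0,c_0^2).$$

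Finally, there is a reset $z\mapsto2t\,z_0$, where $z_0=(1,0,\ldots,0)$. Its guard is the ray through $z_*=(1,\langle1^n\rangle,\langle1^n\rangle^2,0,0,0,0)$.

Before each increment, the system thus makes $R+2$ identical *passes* over the digits of $x$. One pass would suffice to check that the move applies. The repetitions allow a convex function with few pieces to change shape gradually.

**Proposition 9.** There are bounds $N,\kappa=2^{O(n)}$ and $p=n^{O(1)}$, depending only on $n$, with the following properties. If $\varphi$ is unsatisfiable, the system has a loop as in Lemma 6. If $\varphi$ is satisfiable, it has a $(\kappa,0)$-gauge with at most $p$ pieces.

*Proof.* See Appendix D. ∎

### D. Inverse-polynomial margin

The last construction uses a short loop, which chooses $w\in\{0,1\}^T$ and multiplies the state by $1-\omega f(w)$ for a quadratic polynomial $f$. A gauge will come from a proof that $f\ge0$ on the cube.

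Write $|f|_1$ for the sum of the absolute values of the coefficients of $f$. A *$W$-certificate* for $f$ is an identity with at most $W$ terms,

$$f=\sum_\nu\lambda_\nu\,(g_\nu^2-\mu_\nu),\tag{2}$$

in which each $g_\nu$ is an affine function with integer coefficients, and

$$|g_\nu|_1\le W,\qquad0\le\lambda_\nu\le W,\qquad0\le\mu_\nu\le\min_{w\in\{0,1\}^T}g_\nu(w)^2.$$

**Proposition 10.** Let $f$ be an integer quadratic polynomial in $T$ variables, let $W\ge|f|_1$ be a positive integer, and put $\omega=1/(2W^4)$. In time polynomial in $T$ and $W$, one can construct an unguarded system with two nonnegative matrices such that:

1. if $f$ has a $W$-certificate, there is a $(3,0)$-gauge with $O(T^3+TW^2)$ pieces;
2. if $f(w)\le-1$ for some $w\in\{0,1\}^T$, there is a loop of length $T+1$ and gain at least $1+\omega$ from a nonnegative state.

*Proof.* See Appendix E. ∎

The matrices depend only on $f$ and $W$. In our application, the certificate depends on the LWE secret.

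**Proposition 11.** From a pair $(A,b)$, one can compute in polynomial time an integer quadratic $f$ in $T=n^{O(1)}$ variables and a bound $W=n^{O(1)}$ with $W\ge|f|_1$, such that each of the following holds with probability $1-o(1)$:

1. if $b=A^\top s+\eta\bmod q$, then $f$ has a $W$-certificate;
2. if $(A,b)$ is uniform, then $f(w)\le-1$ for some $w\in\{0,1\}^T$.

*Proof.* See Appendix F. ∎

### E. Complexity analysis

*Proof of Theorem 2.* (a) Apply Lemma 5 to the system of Proposition 8, with $N=2^n$, $\omega=4^{-n}$ and $p=18n$. We need $2n^2\omega^2\le\delta$, which is equivalent to $128n^2J\le2^n$. This holds for large $n$, because $J=O(n^9)$. The margin has $O(n)$ bits. Satisfiable formulas give yes-instances, and unsatisfiable formulas give no-instances.

(b) Apply Lemma 6, with $r=7$, to the system of Proposition 9, and take $m=2p$. Each guard has at most nine generators, so its defining inequalities can be computed in polynomial time. The margin again has $O(n)$ bits.

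(c) Apply Proposition 11, Proposition 10 and Lemma 5 in turn, with $K=2$ and $N=T+1$. Both $|\mathcal F|$ and $1/\epsilon$ are polynomial in $n$. With probability $1-o(1)$, an LWE pair gives a yes-instance and a uniform pair gives a no-instance. An algorithm for Lyap-or-Unstable, repeated to reduce its error, would therefore contradict the LWE assumption. ∎

## IV. Conclusions

Under standard complexity assumptions, the existence of a small polyhedral Lyapunov function does not make stability tractable. Allowing more pieces or another class of certificates does not change this. Neither a fixed dimension nor an inverse-polynomial margin suffices alone, whereas the two together do.

We leave open the least dimension in Theorem 2(b). For switched systems, we do not know whether the gap remains hard in fixed dimension, or with exactly $d+1$ pieces.

## Appendix

### A. Proof of Proposition 4

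(i) Start with the set $\mathcal C$ of all $c\in\frac{\epsilon^2}{4d}\mathbb Z^d$ with $\|c\|_1\le1$, and write $V_{\mathcal C}(x)=\max_{c\in\mathcal C}c^\top x$. Repeatedly delete any $c$ for which there is a counterexample $x\in\mathcal H_q$ with

$$c^\top(x+A_qx)>(1-\tfrac\epsilon2)V_{\mathcal C}(x).$$

At the end, accept if $\mathcal C\neq\emptyset$ and $V_{\mathcal C}\ge\frac\epsilon2\|\cdot\|$. For fixed $d$, this takes polynomially many linear programs. Upon acceptance, $V_{\mathcal C}$ has margin $\epsilon/2$.

In a yes-instance, round the pieces of $V$ toward zero onto the grid, and let $\tilde V$ be the result. While all rounded pieces are present, $V_{\mathcal C}\ge\tilde V$, so Lemma 1 shows that none of them can be deleted. Hence the algorithm accepts.

(ii) Consider the property that all products of $\ell=\lceil2/\epsilon^2\rceil$ matrices $I+A_q$ have norm at most $\frac12$. It is in coNP. Yes-instances have it, since (1) bounds these norms by $(1-\epsilon)^\ell/\epsilon\le\frac12$.

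If the property holds, all the $I+A_q$ are strict contractions in a common norm. By the convexity argument after (1), this norm decreases along trajectories. So no-instances do not have the property. A reduction from SAT would therefore put SAT in coNP. ∎

### B. Proofs of Lemmas 5 and 6

Both proofs use the following *damping* step. Given a discrete system $(G_e,N_e)$ and $0<\delta\le\frac14$, let $\mathcal F$ have domains $G_e$ and matrices $A_e=(1-2\delta)N_e-I$. Call the system with matrices $N_e-I$ *undamped*.

**(D1)** If $U$ is a $(\kappa,\delta)$-gauge for the $N_e$, then $U/\kappa$ has margin $\min\{\delta,1/\kappa\}$ for $\mathcal F$. Indeed, $(1-2\delta)(1+\delta)\le1-\delta$.

**(D2)** If $\xi$ solves the undamped system on $[0,\tau]$, then $s\mapsto\exp(-2\delta s)\,\xi((1-2\delta)s)$ solves $\mathcal F$. Thus $\mathcal F$ leads from $\xi(0)$ to $\theta\xi(\tau)$ for some $\theta\ge1-4\delta\tau$.

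*Proof of Lemma 5.* Let the matrices be $M_1,\ldots,M_K$, and put $\Lambda=J/K$. On $J+1$ copies of the state space, define

$$N_1u=\big(u_0,\ (M_{\lceil j/\Lambda\rceil}u_0)_{j=1}^J\big),\qquad N_2u=(u_1,\ldots,u_J,0).$$

Apply damping. Then add $P=(J+1)p$ coordinates $w$, with $w'=-w$ in both modes. The resulting system is positive.

Let $U$ be a gauge as in item 1. Then $\hat U(u)=\max_jU(u_j)$ is a $(3,\delta)$-gauge for $N_1,N_2$, with at most $P$ pieces. The function

$$U_0(w)=\max\Big\{w_1,\ldots,w_P,\,-\frac1P\sum_iw_i\Big\}$$

lies between $\|w\|/(2P)$ and $\|w\|$. The step $x\mapsto x+v$ sends $w$ to 0. By (D1), $\max\{\hat U/3,U_0\}$ therefore has the stated margin. It has at most $2P+1\le2d$ pieces.

For item 2, start the undamped system at any $u\ge0$, and fix $e\in[K]$. Run mode 1 for time $\Lambda$. Afterwards, copy $j\ge1$ is at least $(1-\exp(-\Lambda))M_{\lceil j/\Lambda\rceil}u_0$.

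Next run mode 2 for time $\tau=(e-\frac12)\Lambda$. This replaces copy 0 by the sum of the copies $j$ with weights $\Pr[\Pi=j]$, where $\Pi$ is Poisson with mean $\tau$. If $|j-\tau|<\Lambda/2$, then $\lceil j/\Lambda\rceil=e$. The standard Poisson tail bound

$$\Pr[|\Pi-\tau|\ge s]\le2\exp\Big(-\frac{s^2}{2(\tau+s)}\Big)$$

shows that these indices have total weight at least $1-2\exp(-\Lambda/(8K))$. Moreover, $\exp(-\Lambda/(8K))\le\omega/(24N)$. So within time $2J$ we reach a nonnegative state whose copy 0 is at least $(1-\frac\omega{8N})M_eu_0$.

Follow the loop in this way from $\hat z=(z_0,0,\ldots,0)$. This takes time at most $2JN$. By (D2), some switching signal of $\mathcal F$ has a transition matrix $\Phi\ge0$ with

$$\Phi\hat z\ge(1+\omega)(1-\tfrac\omega8)^2\,\hat z.$$

The factor exceeds 1, so repeating the signal gives an unbounded trajectory. ∎

*Proof of Lemma 6.* Let $\zeta=\delta/\kappa$, and let $\mathbf 1_i$ be the $i$th unit vector. On pairs $(z,\bar z)$, with first coordinates $t$ and $\bar t$, apply damping to the maps with values

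$$(z,M_ez),\qquad(\bar z,\bar z),\qquad(z,\ \bar z\pm\zeta t\mathbf 1_i),\qquad(z\pm\zeta\bar t\mathbf 1_i,\ \bar z).$$

The first has guard $z\in G_e$, and the others are unguarded. If $U$ is a $(\kappa,0)$-gauge, subadditivity shows that $\max\{U(z),U(\bar z)\}$ is a $(\kappa,\delta)$-gauge for these maps. Item 1 follows from (D1), since $\delta\le1/\kappa$.

Consider a step $z_k\to z_{k+1}=M_ez_k$ of the loop. Start the undamped system at $(z_k,z_k)$ and run mode $e$ for time $\tau=\ln(2\kappa/\zeta)$. The first copy stays at $z_k\in G_e$, and the second comes within $\zeta$ of $z_{k+1}$. Since $t\ge1$, the maps of the third kind remove the remaining error exactly, in time at most $r$. In the same way, the maps of the second and fourth kinds then lead to $(z_{k+1},z_{k+1})$.

We have $\tau=\ln(2\kappa^2/\delta)\le2\kappa/\sqrt\delta$. The whole loop thus takes time at most

$$2N(\tau+r)\le\frac{2N(2\kappa+r)}{\sqrt\delta}=\frac1{16\delta}.$$

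By (D2), $\mathcal F$ multiplies $(z_0,z_0)$ by a factor of at least $\frac32$. As the domains are cones, this can be repeated forever. ∎

### C. Proof of Proposition 8

We have $M_ez(w)=z(w^+)$ for $w\in S_e$, and $M_0z(1^n)=(1+\omega)z(0^n)$. This gives the loop.

Suppose that $a$ satisfies $\varphi$. Let $\mathcal B$ consist of the at most $8n$ forms $x_i(B)$ and $t-x_i(B)$. It contains $0$ and all the coordinates. It is closed under $g\mapsto t-g$, and under $g\mapsto g\circ M_e$ for every move $e$. Define

$$U=\max\Big\{\max_{g\in\mathcal B}|g|,\ \max_{j\in Z}|t-\omega h_{P_j}|\Big\}.$$

This function has at most $18n$ pieces. It satisfies $\|z\|\le U(z)\le3\|z\|$ and $|h_{P_j}|\le2nU$.

Call a form *good* if it equals $h+g_1+\cdots+g_n$, where $g_i\in\mathcal B$ and $h$ is 0 or one of the $h_{P_l}$. For a good form $f$, we have the identity

$$t-\omega f=(1-n\omega)(t-\omega h)+\omega\sum_{i=1}^n(t-g_i)-n\omega^2h.$$

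It follows that

$$|t-\omega f|\le(1+2n^2\omega^2)\,U.\tag{3}$$

There are two cases in which $h_P$ is good:

- If some $P^{i_0}$ is empty, then $h_P=\sum_{i\ne i_0}(t-x_i(P^i))$.
- If $P$ is a nonempty subcube of some $P_l$, then $h_P=h_{P_l}+\sum_ix_i(P_l^i\setminus P^i)$.

For a move $e$, we have $h_{P_j}\circ M_e=h_P$, where $P^i$ consists of the bits in $S_e^i$ that the move sends into $P_j^i$. The product of the $P^i$ is $\{w\in S_e:w^+\in P_j\}$. By Lemma 7, it is empty or contained in a single $P_l$. So $h_P$ is good. Together with the closure of $\mathcal B$, inequality (3) gives the required bound for $M_e$.

For the reset, $h_{\{1^n\}}$ is good because $1^n$ lies in some $P_l$. At $z(0^n)$, the forms in $\mathcal B$ take values in $\{0,1\}$, and each $h_{P_j}$ takes a value in $[0,n-1]$. Hence $U(z(0^n))=1$ and $U\circ M_0=|t-\omega h_{\{1^n\}}|$. Inequality (3) applies again. ∎

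### D. Proof of Proposition 9

If $\varphi$ is unsatisfiable, the system counts from $z_0$ to $z_*$ by reading the true digits of $x$ in every pass, and then resets to $2z_0$. This loop has length $2^{O(n)}$. Its states have $t\ge1$ and norm $2^{O(n)}$.

From now on, let $a$ satisfy $\varphi$. Inequalities *on a guard* concern linear forms on the guard polytope, where $t=1$. Inequalities *at codes* concern ordinary values of polynomials.

**Step 1: inequalities on the guards.** At the vertices of $\mathcal T([\alpha,\beta])$, the form $(y-r)^2$ takes the values $(\alpha-r)^2$, $(\alpha-r)(\beta-r)$ and $(\beta-r)^2$. On this triangle, therefore,

$$(y-r)^2\ge\min\{(\alpha-r)^2,(\beta-r)^2\}\quad\text{if }r\notin(\alpha,\beta),\tag{4}$$

$$(y-r)^2\ge-(\beta-\alpha)^2\quad\text{for every }r.\tag{5}$$

Let $r\in I_{e,i}$ and $b'\in\{0,1\}$. On the guard that reads bit $b$ at position $i$,

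$$(y-bs_i-r)^2\le(y-b's_i-r)^2.\tag{6}$$

Indeed, for $b'\neq b$ the right side minus the left side is $s_i(s_i\pm2(y-bs_i-r))$. This does not involve $Y$, and $|y-bs_i-r|\le s_i/9$ on the guard.

**Step 2: what a pass can derive.** Fix a move $e=(k,\Gamma)$, and let $f,g$ be polynomials in $x$ of degree at most 2. Say that a pass *derives $f$ from $g$* if there are sets $\mathcal E_0,\ldots,\mathcal E_n$, each of one or two polynomials $p_1(x)+p_2(y)$, such that:

- the substitution $y\leftarrow x$ turns each element of $\mathcal E_0$ into $g$ or $0$;
- for every transition that reads position $i$, each element of $\mathcal E_i$ is, after substitution, at most $\max\mathcal E_{i-1}$ on the guard;
- $f\le\max\mathcal E_n$ as functions of the state, whenever $t=1$ and $y=Y=0$.

A pass trivially derives $f$ from $f$. We need two further rules.

*Rule 1. If $f-g$ has a negative coefficient of $x^2$, and $f\le g$ at the codes of $S_e$, then a pass derives $f$ from $g$.*

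Write $f-g=\mu-\nu(x-r)^2$ with $\nu>0$. Let $D$ be the distance from $r$ to the set of codes of $S_e$. Then $\mu\le\nu D^2$.

Put $r_0=r$. As long as $r_{i-1}$ lies in the interior of $b's_i+I_{e,i}$ for some $b'\in S_e^i$, put $r_i=r_{i-1}-b's_i$. Since $I_{e,n}=\{0\}$, there is a first index $i^*\le n$ at which this fails. Let $\chi_i=(y-r_i)^2$ for $i<i^*$, and $\chi_i=D^2$ for $i\ge i^*$. Take

$$\mathcal E_i=\{g+\nu\chi_i-\nu(x-r)^2\}.$$

The conditions on $\mathcal E_0$ and $\mathcal E_n$ hold. The condition for position $i$ follows from (6) if $i<i^*$, and it is trivial if $i>i^*$.

For $i=i^*$, let $\alpha$ be either endpoint of the guard interval. Since $S_e$ is a product, $(r-r_{i-1})+\alpha$ is a code of $S_e$. Hence $|\alpha-r_{i-1}|\ge D$, and (4) gives $\chi_{i-1}\ge D^2$ on the guard. This proves Rule 1.

*Rule 2. Let $r=\langle w\rangle$ with $w\in S_e$, and let $0<\mu\le\nu s_k^2$. Then a pass derives $\mu-\nu(x-r)^2$ from $\mu-2\nu(x-r)^2$.*

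Put $r_i=\sum_{l>i}w_ls_l$, and take $\mathcal E_i=\{E_i,D_i\}$, where

$$E_i=\mu-\nu(x-r)^2-\nu(y-r_i)^2,\qquad D_i=\nu(y-r_i)^2-\nu(x-r)^2.$$

The conditions on $\mathcal E_0$ and $\mathcal E_n$ hold because $r_0=r$ and $r_n=0$. Consider the transition that reads $b$ at position $i$. By (6), the substituted $D_i$ is at most $D_{i-1}$. If $b=w_i$, the substituted $E_i$ equals $E_{i-1}$.

If $b\ne w_i$, then $S_e^i=\{0,1\}$, so $i<k$. Also, $r_{i-1}$ is at distance at least $8s_i/9$ from the guard interval. By (5) and (4), the substituted $E_i$ minus $D_{i-1}$ is

$$\mu-\nu\big[(y-bs_i-r_i)^2+(y-r_{i-1})^2\big]\le\mu-\nu\,\frac{64-1}{81}\,s_i^2\le0,$$

where we used $s_i\ge10s_k$. This proves Rule 2.

**Step 3: the pieces at the hub.** Let $\psi(u)=1-4u-16u^2$. For $j\in Z$, let $x_j$ be the least code of $P_j$, and put

$$\ell_j(x)=3^j\psi(u),\qquad u=(x-x_j)/s_j.$$

Two codes that first differ at position $i$ are at least $8s_i/9$ apart. At codes of $P_j$ we have $0\le u\le\frac19$, hence $\ell_j\ge\frac{29}{81}3^j\ge3^{j-1}$. At all other codes $|u|\ge\frac89$, hence $\ell_j<0$. Let $\mathcal P_0=\{0\}\cup\{\ell_j:j\in Z\}$.

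*Claim. For each move $e=(k,\Gamma)$ and each $j\in Z$, a chain of $R+2$ passes derives $\ell_j(x+\Delta_e)$ from an element of $\operatorname{conv}\mathcal P_0$.*

Shorter chains can be padded with trivial passes. By Lemma 7, one of three cases occurs.

*Case 1: no $w\in S_e$ has $w^+\in P_j$.* Apply Rule 1 with $g=0$.

*Case 2: $k>j$.* Put $h=\Delta_e/s_j\in(0,\frac1{10}]$. By concavity,

$$\psi(u+h)-(1-4h)\psi(u)\le h\big(\psi'(u)+4\psi(u)\big)=-16hu(3+4u).$$

The right side is nonpositive at every code, and the left side has leading coefficient $-64h$. Apply Rule 1 with $g=(1-4h)\ell_j$.

*Case 3: $k=j$, and $w=a_1\cdots a_{j-1}01\cdots1$ lies in $S_e\cap P_l$ with $l>j$.* Put

$$r=\langle w\rangle=x_j-\Delta_e,\qquad v=(x-r)/s_j,\qquad B_\rho=3^j(1-2^\rho v^2).$$

Every other element of $S_e$ differs from $w$ before position $j$, so its code has $|v|\ge1$.

The first pass derives $B_R$ from $\ell_l$ by Rule 1. Indeed, at $r$ we have $B_R=3^j\le3^{l-1}\le\ell_l$. At the other codes of $S_e$,

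$$B_R\le1-2^{13n}\le-20\cdot300^n\le\ell_l.$$

The leading coefficient of $B_R-\ell_l$ is at most $-2^{13n}/100^n+16\cdot3^n$, which is negative.

The next $R$ passes derive $B_{R-1},\ldots,B_0$ in turn, by Rule 2. Finally,

$$\ell_j(x+\Delta_e)-B_0=-3^jv(4+15v),$$

which is nonpositive for $v=0$ and for $|v|\ge1$. Rule 1 gives the last pass, and the claim is proved.

**Step 4: the gauge.** To each location $c_0=(e,\pi,i)$, attach the set $\mathcal P_{c_0}$ consisting of $0$ and the elements of the sets $\mathcal E_i$ used in pass $\pi$, over all $j\in Z$. It has at most $2n+1$ elements. By the claim, no transition in the table increases the value of $\max\mathcal P_{c_0}$, where $c_0$ denotes the current location.

Every coefficient above results from a bounded number of arithmetic operations on integers with $O(n)$ bits. Hence there is $H=2^{O(n)}$, independent of $\varphi$ and $a$, that bounds in absolute value all coordinates and all these forms on the guard polytopes and their images. Let $U$ be the maximum of the forms

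$$1+f-H(c-c_0)^2\quad(c_0\text{ a location},\ f\in\mathcal P_{c_0})$$

and of $\|z\|/H$. It has $n^{O(1)}$ pieces.

Take a point with $t=1$, at location $c_0$, in a guard polytope or its image. There $\|z\|/H\le1$, and the pieces of all other locations are at most 1. Thus $U=1+\max\mathcal P_{c_0}$ at that point. By homogeneity, no transition in the table increases $U$.

For the reset, $1^n\in P_j$ for some $j$, so $U(z_*)\ge1+3^{j-1}\ge2$. Since $0^n$ lies in no $P_j$, we have $U(2z_0)=2$. Therefore $HU$ is a $(\kappa,0)$-gauge with $\kappa=2^{O(n)}$. ∎

### E. Proof of Proposition 10

We reduce all polynomials modulo $w_i^2=w_i$. This does not increase $|\cdot|_1$, and it commutes with substituting 0 or 1 for a variable.

**The matrices.** The state has layers $i=0,\ldots,T$. Layer $i$ has a coordinate $t_i$, and coordinates $y_{i,u},\bar y_{i,u}$ for each monomial $u$ of degree 1 or 2 in $w_1,\ldots,w_i$. They are meant to hold $1$, $u$ and $1-u$. We use the conventions

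$$y_{i,1}=\bar y_{i,0}=t_i,\qquad y_{i,0}=\bar y_{i,1}=0.$$

For a polynomial $g$ of degree at most 2 in $w_1,\ldots,w_i$, let $[g]_i$ be the linear form obtained by replacing each monomial $u$, including 1, with $y_{i,u}$.

For $b\in\{0,1\}$ and $i\ge1$, the matrix $M_b$ sets

$$t_i\leftarrow t_{i-1},\qquad y_{i,u}\leftarrow y_{i-1,u'},\qquad\bar y_{i,u}\leftarrow\bar y_{i-1,u'},\qquad\text{where }u'=u|_{w_i=b}.$$

Both matrices set $t_0\leftarrow\Theta$, where

$$\Theta=[1-\omega f]_T+\omega\sum_{u\neq1,\ f_u>0}f_u\,(y_{T,u}+\bar y_{T,u}-t_T)$$

and $f_u$ is the coefficient of $u$ in $f$. The sum cancels the negative coefficients of the $y_{T,u}$, and the coefficient of $t_T$ is at least $1-\omega W\geq0$. So $M_0$ and $M_1$ are nonnegative.

**The loop.** Start with $t_0=1$ and all other coordinates 0. Applying $M_{w_1},\ldots,M_{w_T},M_0$ in this order multiplies this state by $1-\omega f(w)$. This proves item 2.

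**The gauge.** Given (2), let $U$ be the largest absolute value of the following forms:

- the coordinates;
- the sums $y_{i,u}+\bar y_{i,u}$;
- the forms $[1-g/W^2]_i$, where $g$ is obtained from some $g_\nu^2-\mu_\nu$ by fixing $w_{i+1},\ldots,w_T$ to Boolean values.

Fixing these variables affects the remaining part of $g_\nu$ only through its constant term, which is an integer in $[-W,W]$. So each pair $(\nu,i)$ contributes at most $2W+1$ forms, and $U$ has $O(T^3+TW^2)$ pieces. Since $|g|_1\le2W^2$, we have $\|z\|\le U(z)\le3\|z\|$.

For $i\ge1$, composing a listed form of layer $i$ with $M_b$ gives zero or a listed form of layer $i-1$. In layer 0, each $g$ is a constant in $[0,W^2]$, by the condition on $\mu_\nu$. The listed forms of layer 0 are therefore $\gamma t_0$ with $0\le\gamma\le1$, and composing them with $M_b$ gives $\gamma\Theta$.

It remains to show that $|\Theta|\le U$. By (2),

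$$\Theta=\sum_\nu\omega\lambda_\nu W^2\Big[1-\frac{g_\nu^2-\mu_\nu}{W^2}\Big]_T+\sum_{u\neq1,\ f_u>0}\omega f_u\,(y_{T,u}+\bar y_{T,u})+\theta\,t_T,$$

where $\theta$ makes the weights sum to 1. The other weights are nonnegative and sum to at most $\omega(W^4+W)\le1$. So $\Theta$ is a convex combination of listed forms. ∎

### F. Proof of Proposition 11

Represent residues by integers in $\{0,\ldots,q-1\}$. Let $\bar A$ be $A$ with the row $b^\top$ appended. Put $h=(q-1)/2$ and $\tau=(0,\ldots,0,h)\in\mathbb Z^{n+1}$.

We use $T=(n+2)L$ Boolean variables. The first $L$ form a vector $v$. The others form $n+1$ groups of size $L$, whose sums are denoted by $z_1,\ldots,z_{n+1}$. Define

$$g_j=v_j\quad(j\in[L]),\qquad g_{L+k}=q\,(\bar Av-qz-\tau)_k\quad(k\in[n+1]),$$

and let $f=\sum_kg_k^2-L-1$, the sum running over all $L+n+1$ functions.

**Uniform pairs.** Distinct nonzero vectors in $\{0,1\}^L$ are linearly independent over $\mathbb Z_q$. Their images under $\bar A$ are thus uniform and pairwise independent. By Chebyshev's inequality, the probability that no such $v$ satisfies $\bar Av\equiv\tau\pmod q$ is at most $q^{n+1}/(2^L-1)\le2/q$.

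Given a solution $v$, the entries of $(\bar Av-\tau)/q$ lie in $\{0,\ldots,L\}$, so we may take them as $z$. Then $f=\sum_jv_j-L-1\le-1$.

**LWE pairs.** With probability $1-o(1)$, we have $\|\eta\|\le n$. Assume this, and let $\sigma=(q\eta,\,s,\,-1)\in\mathbb Z^{L+n+1}$. Then

$$g_*:=\sum_k\sigma_kg_k=q\Big[h+(\eta+A^\top s-b)^\top v+q\Big(z_{n+1}-\sum_{k=1}^ns_kz_k\Big)\Big].$$

At Boolean points the bracket is congruent to $h$ modulo $q$, so $g_*^2\ge q^2h^2$. Put $S=\sum_k\sigma_k^2\ge1$. Lagrange's identity gives

$$f=\frac1S\big(g_*^2-q^2h^2\big)+\frac1S\sum_{k<l}(\sigma_kg_l-\sigma_lg_k)^2+\Big(\frac{q^2h^2}S-L-1\Big)\cdot1^2.$$

We have $S\le q^2(Ln^2+n+1)$, $h^2=\Omega(n^6)$ and $L=O(n\log n)$. So the last coefficient is nonnegative for large $n$.

All the squared functions are affine with integer coefficients. The number of terms, their weights, the $|\cdot|_1$-norms of these functions, and $|f|_1$ are bounded by a fixed polynomial $W$ in $n$. The identity is therefore a $W$-certificate. ∎
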